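# Two-component Mixture Model in the Presence of Weak Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the two-groups model with covariates, a logistic model for the prior probability of a signal makes the signal proportion identifiable. The nonparametric maximum likelihood estimator (NPMLE) of Deb, Saha, Guntuboyina and Sen then estimates the conditional density at a near-parametric rate. We ask what the associated multiple testing procedure does when the covariates carry little information, and find that it tends to reject every hypothesis. For an irrelevant covariate this happens with probability tending to one. For logistic slopes of size $o(n^{-1/4})$ it happens with limiting probability at least one half for Gaussian location mixtures, and one for decreasing densities. A preliminary test of independence does not prevent it. For finite Gaussian mixtures we derive the limit law of the estimated signal proportion, which shows that the constant $1/2$ and the scale $n^{-1/4}$ are both sharp. Finally, in the Gaussian model, a one-line change to the EM objective restores asymptotic false discovery rate control uniformly over bounded slopes. The modified procedure has optimal power outside a logarithmic window at the threshold.

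## 1 Introduction

Suppose that $n$ hypotheses are tested, the $i$th with a test statistic $Y_i$ and a covariate $X_i\in\mathbb R^d$. Following [14] and [5], let the pairs be i.i.d. with

$$Y\mid X=x\ \sim\ p(\cdot\mid x):=(1-\pi(x))f_0+\pi(x)f_1,\qquad X\sim m. \tag{1}$$

The null density $f_0$ is known, and the signal density $f_1$ lies in a nonparametric class $\mathfrak F$. The probability $\pi(x)$ that the hypothesis is non-null lies in the class $\Pi$ of logistic functions $(1+e^{-\beta_0-\beta^\top x})^{-1}$. We call $\beta$ the *slope*. The local false discovery rate (lFDR) is

$$l(x,y):=(1-\pi(x))f_0(y)/p(y\mid x).$$

Given estimated lFDRs, the *lFDR rule* at level $q$ rejects the $k$ hypotheses with the smallest values, where $k$ is the largest number for which their average is at most $q$ [16].

Deb et al. [5] proved that (1) is identifiable whenever $\beta\neq0$. They recommend maximizing the likelihood jointly over $\Pi\times\mathfrak F$ and applying the lFDR rule. They caution that the estimates are unreliable when $\beta=0$, and advise testing first for independence of $X$ and $Y$. They also report excess false discoveries in one identifiable design, which they attribute heuristically to "near non-identifiability".

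A covariate is included in the hope of gaining power, so one would expect an unhelpful covariate to lead back to the covariate-free answer. We ask which answer the likelihood actually selects.

**Example 1.1.** Let $X$ be uniform on $[0,1]$, let 10% of the hypotheses be non-null with $f_0=N(0,1)$ and $f_1=N(2,1)$, and take $q=0.05$. If the slope is zero, all $n$ hypotheses are rejected with probability tending to one, and the false discovery rate (FDR) tends to $0.9$. If the slope is $n^{-1/3}$, the model is identifiable and the independence test detects the covariate with probability tending to one. The probability that all $n$ hypotheses are rejected now tends to exactly $1/2$.

### 1.1 Our contributions

**Collapse of the NPMLE:** Section 3 studies the probability that the NPMLE-based rule rejects everything. The table gives its limit, or a lower bound on its limit inferior. Here $\varrho\in(0,1/2)$ is an explicit normal probability, and $\kappa>0$ is arbitrary.

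| Size of the slope | Gaussian mixtures | Finite Gaussian mixtures | Decreasing densities |
|---|---|---|---|
| $O(n^{-1/2})$ | $1$ | $1$ | $1$ |
| between $n^{-1/2}$ and $n^{-1/4}$ | $\ge 1/2$ | $1/2$ (above $n^{-1/2+\kappa}$) | $1$ |
| $\asymp n^{-1/4}$ | $\ge\varrho$ | $\varrho$ | $\ge\varrho$ |
| $\gg n^{-1/4}$ | $0$ (if $\gg n^{-1/4}\sqrt{\log n}$) | $0$ | not studied |

**Limit law:** When the truth is a finite Gaussian mixture, Theorem 3.4 gives the limit distribution of the estimated signal proportion. The likelihood is still maximized over all Gaussian location mixtures.

**Testing for independence:** The distance covariance test detects every vanishing slope of order larger than $n^{-1/2}$. It therefore lets through the whole second row of the table (Section 4).

**A remedy:** A small penalty gives asymptotic FDR control at all bounded slopes. No procedure that controls the false discovery proportion makes essentially more rejections, except possibly near $n^{-1/4}$ (Section 5).

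The proofs are in the appendices.

### 1.2 Literature review

Without covariates, only a lower bound on the signal proportion is identifiable [6, 12]. Several covariate-assisted procedures guarantee FDR control by masking or by conservative estimation; see e.g., [10, 11, 23]. The theory in [5] for the joint NPMLE concerns the conditional density. That theory remains valid in all the regimes above, but it does not determine the lFDRs. To our knowledge, the behavior of the fitted signal proportion under weak covariates has not been derived before.

The fragility of identification through a link function is well recognized for presence-only data [8, 13]. Drifting parameter sequences are the standard tool for studying weak identification [1]. Fourth-root scales arise when a parameter first appears at second order, and [21] gives a recent minimax theory for such problems. The works [1, 21] confine the weakly identified parameter to a compact finite-dimensional set. Here the estimator escapes to the boundary, and the nuisance density is subject to a constraint that moves with the parameter.

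The divergence behind Theorem 3.2 is of the kind discovered by Hartigan [7]; see also [2]. Our Lemma A.1 adapts the covering argument of [5, 22]. Penalizing a mixing proportion is an established idea [4], and Stephens [15] uses a null-favoring penalty to obtain conservative lFDRs. What we add is the need for such a penalty in (1), a sufficient size for it, and its optimality.

## 2 Near non-identifiability in model (1)

We assume that $m$ has bounded support and a Lebesgue density. By affine invariance we take $\mathbb EX=0$ and $\mathrm{Cov}(X)$ equal to the identity. We consider the two settings of [5].

- **(G)** $f_0=\phi$, the class $\mathfrak F$ consists of all Gaussian location mixtures $\phi*G$, and the true mixing distribution $G^*$ has compact support.
- **(D)** $f_0$ is uniform on $(0,1)$, the class $\mathfrak F$ consists of all nonincreasing densities, and the true signal density is in $L^r$ for some $r>1$.

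In both settings $\mathfrak F$ is convex, it contains $f_0$, and $f/f_0$ is quasi-convex for every $f\in\mathfrak F$.

We describe $(\pi,f_1)$ by its *signal proportion* $\alpha$, its *shape* $a$ and its *marginal density* $f$:

$$\alpha:=\int\pi\,dm,\qquad a:=\pi/\alpha-1,\qquad f:=(1-\alpha)f_0+\alpha f_1 .$$

With $s:=1-f_0/f$, we have

$$p(y\mid x)=f(y)+a(x)\{f(y)-f_0(y)\}=f(y)\{1+a(x)s(y)\}. \tag{2}$$

The constraint on $f$ is $f\in\mathfrak F_\alpha:=(1-\alpha)f_0+\alpha\mathfrak F$, and these classes increase with $\alpha$. We also write $\omega:=1/(1-\alpha)$ and $b:=\mathbb E[Xa(X)]$, and call $b$ the *linear coefficient*. Stars, hats and primes carry over to all these quantities.

The true model has a fixed signal proportion $\alpha^*\in(0,1)$, a fixed signal density $f_1^*\ne f_0$, and a bounded sequence of slopes $\beta_n$. Thus $f^*$ does not depend on $n$. We fix $q\in(0,1-\alpha^*)$. Let

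$$\alpha_0:=\min\{\alpha:f^*\in\mathfrak F_\alpha\}\in(0,\alpha^*],\qquad \omega_0:=1/(1-\alpha_0).$$

Then $\alpha_0$ is the signal proportion identifiable without covariates. It equals $\alpha^*(1-G^*\{0\})$ under (G) and $1-f^*(1-)$ under (D).

For $v\in\mathbb R^d$, let $Q_v$ be the residual of $(v^\top x)^2$ after projection onto the affine functions in $L_2(m)$. Since $m$ has a density, $\|Q_v\|_1\asymp\|Q_v\|_2\asymp|v|^2$.

**Lemma 2.1.** *Uniformly over $\alpha\in(0,1)$ and sufficiently small slopes $\beta$,*

$$\omega b=\beta+O(|\beta|^2),\qquad a(x)=b^\top x+\Big(1-\frac\omega2\Big)Q_b(x)+O(\omega^2|b|^3). \tag{3}$$

*The last remainder is bounded in the $C^{d+1}$ norm on a fixed ball containing the support of $m$. Conversely, if $\omega|b|$ is small enough, some member of $\Pi$ has mean $\alpha$, linear coefficient $b$ and slope of norm at most $2\omega|b|$. We denote its shape by $a_{\alpha,b}$.*

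So at given $b$ and $f$, the signal proportion affects the data only through the curvature of $a$. The information in this curvature is measured by

$$\tau_n:=\tfrac12(1-\alpha^*)^2\sqrt{nI}\,\|Q_{\beta_n}\|_2\asymp\sqrt n\,|\beta_n|^2,\qquad I:=\int\frac{(f^*-f_0)^2}{f^*}. \tag{4}$$

**Theorem 2.2.** *Let $\beta_n\to0$ and fix $\alpha\in[\alpha_0,1)$. Consider the model with signal proportion $\alpha$, shape $a_{\alpha,b^*}$ and marginal density $f^*$. The law of $n$ observations from it is within total variation distance $O(\tau_n)$ of the true law.*

**Remark 2.1.** Small values of $\tau_n$ are not exotic, because $I\le\alpha^*/(1-\alpha^*)$ however strong the signals are. For $X$ uniform on $[0,1]$, slope $1$, $\alpha^*=0.1$ and $n=10^4$, formula (4) gives $\tau_n\le1.01$.

## 3 Maximum likelihood with weak covariates

### 3.1 Maximum likelihood and the lFDR rule

Let $L_n(\pi,f_1):=\sum_i\log p(Y_i\mid X_i)$, and let $L_n^*$ be its value at the truth. The supremum of $L_n$ need not be attained. By an *NPMLE* $(\hat\pi,\hat f_1)$ we therefore mean any estimator whose log-likelihood is within $1/n$ of the supremum over $\Pi\times\mathfrak F$.

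We write $\mathbb P_n$ for the empirical average and FDP for the false discovery proportion. Define

$$l_\alpha(x,y):=\{1-\alpha(1+a^*(x))\}\,f_0(y)/p^*(y\mid x),$$

so that $l_{\alpha^*}$ is the true lFDR. The next lemma reduces the testing problem to the fitted signal proportion.

**Lemma 3.1.** *Let $(\check\pi,\check f_1)$ be any estimator with $L_n(\check\pi,\check f_1)\ge L_n^*-o_p(n)$.*

*(a) We have $\check\alpha\ge\alpha_0-o_p(1)$, $\mathbb P_n|\check l-l_{\check\alpha}|=o_p(1)$ and $\mathbb P_n\check l=1-\check\alpha+o_p(1)$.*

*(b) Under (G), if $\check\alpha\le\alpha^*+o_p(1)$, then $\mathrm{FDP}\le q+o_p(1)$.*

Let $\mathcal E_n$ be the event that all $n$ hypotheses are rejected, that is, $\mathbb P_n\check l\le q$. By part (a), for every $\eta>0$ and up to events of vanishing probability,

$$\{\check\omega>1/q+\eta\}\subseteq\mathcal E_n\subseteq\{\check\omega>1/q-\eta\}. \tag{5}$$

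On $\mathcal E_n$ the FDP is $1-\alpha^*+o_p(1)$.

### 3.2 Irrelevant covariates

Let $f^{\rm KW}$ be the Kiefer–Wolfowitz estimator, which maximizes $\sum_i\log f(Y_i)$ over all Gaussian location mixtures.

**Theorem 3.2.** *Assume (G) and $\beta_n=O(n^{-1/2})$. Suppose that, for some constant $C$, an estimator satisfies*

$$L_n(\check\pi,\check f_1)\ge\sup_{\pi\in\Pi}L_n(\pi,f^{\rm KW})-C. \tag{6}$$

*Then $\check\alpha\to1$ in probability, $\mathbb P(\mathcal E_n)\to1$, and the FDR tends to $1-\alpha^*$.*

**Remark 3.1.** Every NPMLE satisfies (6). So does the profile estimator "Marginal-I" of [5, Section 5.1], provided its search over signal proportions includes $1$.

### 3.3 Weak covariates

Theorem 3.2 uses fitted slopes far from zero. The next result uses only small ones, so its proof also applies when the fitted slope is confined to a ball.

**Theorem 3.3.** *Let $(\hat\pi,\hat f_1)$ be an NPMLE.*

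*(a) Assume (G) or (D). If $\sqrt n|\beta_n|\to\infty$ and $\tau_n\to\tau\in[0,\infty)$, then for every $w>1$,*

$$\liminf_n\mathbb P(\hat\omega>w)\ge\Phi\big(\tau(\omega^*-w)\big).$$

*In particular, $\liminf_n\mathbb P(\mathcal E_n)\ge\varrho:=\Phi(\tau(\omega^*-1/q))$.*

*(b) Assume (D). If $\beta_n=o(n^{-1/4})$, then $\hat\alpha\to1$ in probability and $\mathbb P(\mathcal E_n)\to1$.*

Under (G), Theorems 3.2 and 3.3(a), applied along subsequences, give $\liminf\mathrm{FDR}\ge(1-\alpha^*)/2$ for every sequence $\beta_n=o(n^{-1/4})$.

**Remark 3.2.** The mechanism is visible in (3). When $\tau_n\to0$, the score for the curvature is essentially noise, and half the time it favors a more concave shape. Increasing $\alpha$ supplies concavity and also relaxes the constraint $f\in\mathfrak F_\alpha$. Nothing stops this movement before $\alpha$ is close to $1$.

### 3.4 The limit law

**Theorem 3.4.** *Assume (G) with $G^*$ finitely supported. Let $\beta_n\to0$ with $|\beta_n|\ge n^{-1/2+\kappa}$ for some $\kappa>0$, and let $\tau_n\to\tau\in[0,\infty]$. Every NPMLE satisfies the following.*

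*(a) If $\tau=0$, then $\hat\alpha$ converges in distribution to $\frac12\delta_{\alpha_0}+\frac12\delta_1$.*

*(b) If $0<\tau<\infty$, then with $Z$ standard normal,*

$$\frac1{1-\hat\alpha}\ \xrightarrow{d}\ \max\Big\{\frac1{1-\alpha_0},\ \frac1{1-\alpha^*}+\frac Z\tau\Big\}.$$

*(c) If $\tau=\infty$, then $\hat\alpha\to\alpha^*$ in probability.*

*In each case $\mathbb P(\mathcal E_n)\to\Phi(\tau(\omega^*-1/q))$.*

For a general mixing distribution we obtain consistency at the cost of a logarithm.

**Theorem 3.5.** *Assume (G) and $\tau_n/\log n\to\infty$. Every NPMLE satisfies $\hat\alpha\to\alpha^*$ in probability and $\mathrm{FDP}\le q+o_p(1)$.*

**Remark 3.3.** These are asymptotic results about global maximizers. An EM run that is stopped early need not travel the whole length of the likelihood ridge, and the convergence in Theorem 3.2 may be slow. We do not determine whether the bound $1/2$ is attained when $G^*$ has infinite support, and we prove no converse under (D).

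## 4 Does a test of independence help?

The safeguard proposed in [5, Sections 6 and 7.3] is to fit (1) only after the distance covariance permutation test [18] has rejected independence.

**Proposition 4.1.** *Assume (G) or (D), with $\beta_n\to0$ and $\sqrt n|\beta_n|\to\infty$. At any fixed level, this test rejects with probability tending to one.*

Theorems 3.3(a) and 3.4 therefore hold unchanged for the two-stage procedure. The test detects the linear term in (3), whereas the signal proportion is carried by the quadratic term.

## 5 Penalized maximum likelihood

We now assume (G). Fix $\lambda_n$ with $\log^2n\ll\lambda_n\ll n$, for instance $\lambda_n=\log^3n$. Let $(\tilde\pi,\tilde f_1)$ maximize, to within $1/n$,

$$L_n(\pi,f_1)+\frac{\lambda_n}n\sum_{i=1}^n\log\{1-\pi(X_i)\}. \tag{7}$$

In the EM algorithm of [5], the only change is that the E-step weights are divided by $1+\lambda_n/n$ before the logistic regression step.

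**Theorem 5.1.** *For every bounded sequence $\beta_n$, we have $\tilde\alpha\le\alpha^*+o_p(1)$, and the lFDR rule satisfies $\mathrm{FDP}\le q+o_p(1)$. Hence, for every $R<\infty$,*

$$\limsup_n\ \sup_{|\beta|\le R}\mathrm{FDR}\le q .$$

Call a procedure *valid* if $\mathrm{FDP}\le q+o_p(1)$ for every $\alpha^*$, $f_1^*$ and bounded sequence $\beta_n$ allowed under (G). Let $K_n(\alpha,q)$ be the number of rejections of the level-$q$ rule applied to the values $l_\alpha(X_i,Y_i)$.

**Theorem 5.2.** *Suppose that either $\tau_n^2/\lambda_n\to\infty$, and put $\alpha^\circ:=\alpha^*$, or $\tau_n\to0$, and put $\alpha^\circ:=\alpha_0$. Then $\tilde\alpha\to\alpha^\circ$ in probability. Moreover, for every $\eta\in(0,q)$, with probability tending to one:*

*(a) the penalized rule rejects at least $K_n(\alpha^\circ,q-\eta)$ hypotheses;*

*(b) any given valid procedure rejects at most $K_n(\alpha^\circ,q+\eta)+\eta n$ hypotheses.*

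**Remark 5.1.** With $\lambda_n=\log^3n$, the penalized rule matches the full oracle when $|\beta_n|\gg n^{-1/4}(\log n)^{3/4}$. When $|\beta_n|\ll n^{-1/4}$ it returns to the covariate-free answer, which is then the best available. No preliminary test is needed.

## A Auxiliary results

Let $P^*$ be the true law of $(X,Y)$ and $\mathbb G_n:=\sqrt n(\mathbb P_n-P^*)$. Let $E_0$ denote integration against $m\otimes f^*$, with respect to which $P^*$ has density $1+a^*s^*$. Note that $E_0s^{*2}=I$. By (2),

$$L_n=M_n(f)+T_n(a,f),\qquad M_n(f):=\sum_i\log f(Y_i),\qquad T_n(a,f):=\sum_i\log\{1+a(X_i)s(Y_i)\}.$$

We call $(\alpha,a,f)$ *admissible* if it arises from an element of $\Pi\times\mathfrak F$. We use two standard facts about empirical processes.

**(E1)** The class $\Pi$ is VC-subgraph. Hence $\mathbb G_n$ is uniformly $O_p(1)$ over the functions $|c\pi-c'\pi'|$ with $\pi,\pi'\in\Pi$ and $c,c'$ bounded.

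**(E2)** For a fixed large $K$, let $\mathcal H$ consist of the functions $\Psi(x,\sigma(y))$, where $\sigma$ has supremum and total variation at most $K$, and $\Psi$ has $C^{d+1}$ norm at most $K$. By [20, Theorems 2.7.1 and 2.7.5], the $\varepsilon$-bracketing entropy of $\mathcal H$ in $L_2$ is at most $C/\varepsilon$ under every probability measure. The bracketing maximal inequality [19, Lemma 19.34] then has two consequences.

- For each polynomial $\psi(y)$, we have $\sup_{h\in\mathcal H}|\mathbb G_n(\psi h)|=O_p(1)$.
- For random $h_n,h_n'\in\mathcal H$ whose $L_2(P^*)$ distance is $o_p(1)$, we have $\mathbb G_n(h_n-h_n')=o_p(1)$.

If $f/f_0$ is quasi-convex and bounded away from zero, then $s$ is an allowed choice of $\sigma$.

### A.1 A likelihood inequality

Let $\mathfrak D^2:=n^{-1}\sum_ih_i^2$, where $h_i^2:=\int\big(\sqrt{p(y\mid X_i)}-\sqrt{p^*(y\mid X_i)}\big)^2dy$. For a large constant $C$, put $R_n:=C\log^2n$ under (G) and $R_n:=Cn/\sqrt{\log n}$ under (D).

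**Lemma A.1.** *With probability tending to one, for all $f_1\in\mathfrak F$ and all $\pi\in\Pi\cup\{1\}$,*

$$L_n(\pi,f_1)-L_n^*\le R_n-n\mathfrak D^2. \tag{8}$$

*Moreover, uniformly over these parameters,*

$$\|f-f^*\|_1+\|a-a^*\|_{L_1(m)}+\|p-p^*\|_{L_1(m\otimes dy)}\le C\mathfrak D+O_p(n^{-1/2}). \tag{9}$$

*Proof.* We first find a set $S$, containing all the $Y_i$ with probability tending to one, and $N$ functions $\bar f$ with the following property. Each $f_1\in\mathfrak F$ satisfies $f_1\le\bar f$ on $S$ and $\int_S(\bar f-f_1)\le C\varepsilon$ for one of them.

Under (G), take $\varepsilon=n^{-2}$ and $S=\{|y|\le M+2\sqrt{\log n}\}$, where $G^*$ is supported on $[-M,M]$. By [22, Lemma 2], $\mathfrak F$ has an $n^{-3}$-net in the supremum norm on $S$ with $\log N=O(\log^2n)$. Add $n^{-3}$ to each element of this net.

Under (D), take $\varepsilon=1/\log n$ and $S=[n^{-K},1]$ with $K(1-1/r)>1$. As in [3], use the cells with endpoints $(1+\varepsilon)^{-j}$. On each cell, round the value of $f_1$ at the left endpoint up to the grid $\{\varepsilon(1+\varepsilon)^k:k\ge0\}$. Since $f_1(y)\le1/y$, the error is $O(\varepsilon)$. Counting monotone sequences gives $\log N=O(\varepsilon^{-1}\log n)$.

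Next, fix the covariates. The hyperplanes in $(\beta_0,\beta)$-space on which some $\pi(X_i)$ is a multiple of $\varepsilon$ define at most $(Cn/\varepsilon)^{d+1}$ cells. On each cell all the $\pi(X_i)$ are determined to within $\varepsilon$. Combining the two constructions gives $N'\le N(Cn/\varepsilon)^{d+1}$ families $(\bar p_i)_{i\le n}$. Every model is dominated on $S$ by one of them, with $\int_S\{\bar p_i-p(\cdot\mid X_i)\}\le C\varepsilon$ for all $i$.

Write $p_i^*=p^*(\cdot\mid X_i)$. By Markov's inequality, with probability at least $1-1/n$ all the families satisfy

$$\prod_i1_S(Y_i)\sqrt{\bar p_i(Y_i)/p_i^*(Y_i)}\le nN'\prod_i\int_S\sqrt{\bar p_ip_i^*}.$$

For a dominated model, Cauchy–Schwarz bounds the $i$th integral by $1-h_i^2/2+C\sqrt\varepsilon$. Taking logarithms proves (8).

For (9), let $B$ be measurable and put $c=\int_B(f_1-f_0)$ and $c^*=\int_B(f_1^*-f_0)$. Then $\mathbb P_n|c\pi-c^*\pi^*|\le\mathfrak D$. By (E1), uniformly in $B$,

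$$\int\Big|(1+a)\int_B(f-f_0)-(1+a^*)\int_B(f^*-f_0)\Big|\,dm\le\mathfrak D+O_p(n^{-1/2}).$$

Since $a$ and $a^*$ have mean zero, this bounds $|\int_B(f-f^*)|$, and hence $\|f-f^*\|_1$. Choosing $B$ with $\int_B(f^*-f_0)\ne0$ then bounds $\|a-a^*\|_1$. The bound for $p$ follows from (2). ∎

### A.2 Recovering the slope from the shape

**Lemma A.2.** *Let $\pi_n\in\Pi$ have shapes $a_n$ and means $\alpha_n$ bounded away from zero.*

*(i) If $\|a_n\|_1\to0$ and $\limsup\alpha_n<1$, the slopes of $\pi_n$ tend to zero.*

*(ii) If $0\ne\beta_n\to0$ and $\|a_n-a^*\|_1=o(|\beta_n|)$, the slopes of $\pi_n$ tend to zero.*

*(iii) If $\beta_n\ne0$ and $\|a_n-a^*\|_1=o(|\beta_n|^2)$, then $\alpha_n\to\alpha^*$.*

*Proof.* We pass to subsequences freely. The function $\Lambda_n:=\log\{(1-\pi_n)/\pi_n\}$ is affine. If affine functions converge $m$-a.e. to a finite limit, their coefficients converge. Also, a non-affine analytic function on a convex open set agrees with an affine function only on a null set.

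(i) Both $\pi_n/\alpha_n$ and $(1-\pi_n)/(1-\alpha_n)$ tend to $1$ a.e. Hence $\Lambda_n$, minus a sequence of constants, tends to zero.

(ii) Put $c_n=\alpha_n|b^*|$. By (3), $(\pi_n-\alpha_n)/c_n\to v^\top x$ a.e. for a unit vector $v$. Suppose that $(1-\alpha_n)/c_n\to K\in[0,\infty]$. If $K=\infty$, the argument for (i) applies. If $K<\infty$, then $(1-\pi_n)/c_n\to K-v^\top x$, which is nonnegative and hence positive a.e. Then $\Lambda_n-\log(c_n/\alpha_n)\to\log(K-v^\top x)$, which is impossible.

(iii) Suppose first that $\beta_n\to0$. By (ii), expansion (3) applies to $a_n$. Its linear coefficient is $b^*+o(|b^*|^2)$, and $\omega_n|b^*|\to0$. Subtracting the two expansions gives $|\omega_n-\omega^*|\,\|Q_{b^*}\|_1=o(\omega_n|b^*|^2)$, so $\omega_n\to\omega^*$.

Suppose next that $\beta_n\to\beta\ne0$ and $\alpha_n/\alpha^*\to c$. Then $\pi_n\to c/(1+e^{-t(x)})$ a.e. for a nonconstant affine $t$, and this limit is below $1$ a.e. Thus $\Lambda_n\to\log(1-c+e^{-t})-\log c$, which is affine only if $c=1$. ∎

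### A.3 Expansions of the likelihood

Define

$$Z_n:=-\frac{\mathbb G_n(Q_{b^*}s^*)}{\sqrt I\,\|Q_{b^*}\|_2}.$$

When $0\neq\beta_n\to0$, the summands are bounded and have variance tending to one, so $Z_n\xrightarrow{d}N(0,1)$.

**Lemma A.3.** *Let $\beta_n\to0$. Let $f$ be a random density such that $f/f_0$ is quasi-convex and bounded below by a positive constant, and $\|f-f^*\|_1=o_p(1)$. Let $a,a'$ be the shapes of random members of $\Pi$ whose slopes are $o_p(1)$. Suppose that they have the same linear coefficient $b$, and put $\bar\omega=\max(\omega,\omega')$.*

*(i) We have*

$$T_n(a,f)=nI\big(b^\top b^*-|b|^2/2\big)+o_p\big(n|b|^2+n|b||b^*|\big)+O_p(\sqrt n|b|).$$

*(ii) If $|b|+|b^*|=O_p(n^{-1/2})$ and $\bar\omega$ is bounded, then $T_n(a',f)-T_n(a,f)=o_p(1)$.*

*(iii) If $\sqrt n|\beta_n|\to\infty$ and $b-b^*=o_p(|b^*|)$, then*

$$T_n(a',f)-T_n(a,f)=\tau_n(\omega'-\omega)\Big\{Z_n-\tau_n\Big(\frac{\omega+\omega'}2-\omega^*\Big)\Big\}+o_p\big(\bar\omega\tau_n+\bar\omega^2\tau_n^2\big). \tag{10}$$

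*Proof.* The function $s$ is bounded and converges to $s^*$ in $L_2(f^*)$. By (3), $\bar\omega|b|=o_p(1)$ and $a=b^\top x+o_p(|b|)$ in $C^{d+1}$.

(i) The function $\log(1+as)/|b|$ lies in $\mathcal H$, which gives the last term. For the mean, use

$$P^*\log(1+as)=E_0\big[(1+a^*s^*)\{as-a^2s^2/2+O(|b|^3)\}\big],$$

together with $E_0[as]=0$ and the independence of $X$ and $Y$ under $E_0$.

(ii) Put $u=a'-a$. This function is orthogonal to all affine functions in $L_2(m)$, and by (3),

$$u=\tfrac12(\omega-\omega')Q_b+o_p(\bar\omega|b|^2).$$

The difference to be expanded is $n\mathbb P_nh$, where $h:=\log\{1+us/(1+as)\}$. The function $h/(\bar\omega|b|^2)$ lies in $\mathcal H$. Since $E_0[us]=0$,

$$P^*h=E_0\Big[us\,\frac{a^*s^*-as}{1+as}\Big]-\tfrac12\{1+o_p(1)\}E_0[u^2s^2]. \tag{11}$$

In case (ii) this gives $nP^*h=O_p(n^{-1/2})$. Also $\sqrt n\,\mathbb G_nh=O_p(n^{-1/2})$.

(iii) Now $a^*s^*-as$ has $L_2$ norm $o_p(|b^*|)$. Dropping the denominator in (11) therefore costs $o_p(\bar\omega|b^*|^4)$. The linear parts of $a$ and $a^*$ contribute nothing, because $u$ is orthogonal to them. Inserting (3), we obtain

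$$P^*h=I\|Q_{b^*}\|_2^2\Big\{\tfrac14(\omega-\omega')(\omega-\omega^*)-\tfrac18(\omega-\omega')^2\Big\}+o_p(\bar\omega^2|b^*|^4).$$

By (E2),

$$\mathbb G_nh=\tfrac12(\omega-\omega')\,\mathbb G_n(Q_{b^*}s^*)+o_p(\bar\omega|b^*|^2).$$

Finally, $\frac12\sqrt{nI}\|Q_{b^*}\|_2=\tau_n(1+o(1))$. Adding $nP^*h$ and $\sqrt n\,\mathbb G_nh$ gives (10). ∎

### A.4 Moving mass to the origin

The fitted mixing distribution need not have an atom at zero. The next two lemmas show that, for a finite true mixture, such an atom can be created at very little cost in likelihood.

**Lemma A.4.** *Fix $k\ge1$ and $\eta\in(0,1)$. Let $\nu$ be a probability measure on $[-1,1]$ with $|\int z\,d\nu|\le e$ and $\int z^2d\nu\le e$. There is a probability measure $\nu'$ on $[-2,2]$ such that*

$$\nu'\{0\}\ge1-\eta\qquad\text{and}\qquad\Big|\int z^j\,d(\nu'-\nu)\Big|\le C_{k,\eta}\,e^2\quad\text{for }j\le2k.$$

*Proof.* Let $\mu$ be uniform on $[-2,2]$, and put $t=C_1e^2$ with $C_1$ large. We may assume $t\le\eta/2$, since otherwise $\nu'=\delta_0$ works. On polynomials of degree at most $2k$, define

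$$\mathcal L(P):=\int P\,d\nu-(1-\eta/2)P(0)+t\int P\,d\mu .$$

We claim that $\mathcal L(P)\ge0$ whenever $P\ge0$ on $[-2,2]$. By continuity we may take $P$ of degree exactly $2k$. Lukács' theorem [17, Theorem 1.21.1] gives $P=S_1^2+S_2^2$. Here $S_1$ is a polynomial of degree at most $k$, and $S_2$ is $\sqrt{4-z^2}$ times a polynomial of degree at most $k-1$.

Functions $S$ of either form lie in a finite-dimensional space of functions that are smooth on $[-1,1]$. Taylor's theorem and the equivalence of norms give $|\int S\,d\nu-S(0)|\le Ce\|S\|_{L_2(\mu)}$. Therefore

$$\int S^2d\nu\ge\Big(\int S\,d\nu\Big)^2\ge(1-\eta/2)S(0)^2-\frac{2C^2e^2}\eta\int S^2d\mu .$$

This proves the claim when $C_1\ge2C^2/\eta$.

A functional with this positivity property is represented by a nonnegative measure $\nu''$ on $[-2,2]$ (see [9, Chapter II]). Its mass is $\mathcal L(1)=\eta/2+t$. Take $\nu'=(1-\eta/2-t)\delta_0+\nu''$. Then $\int P\,d(\nu'-\nu)=t\{\int P\,d\mu-P(0)\}$. ∎

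**Lemma A.5.** *Under the assumptions of Theorem 3.4, fix $\alpha'\in(\alpha_0,1)$. There is a random density $f'$, belonging to $\mathfrak F_{\alpha'}$ with probability tending to one, such that $\|f'-f^*\|_1=o_p(1)$ and*

$$M_n(f')+T_n(\hat a,f')\ge M_n(\hat f)+T_n(\hat a,\hat f)-o_p(\tau_n).$$

*Proof.* Put $\epsilon_n=\log n/\sqrt n$. By Lemma A.1, the three distances in (9) are $O_p(\epsilon_n)$ at the NPMLE. By Lemma A.2(ii) its slope is $o_p(1)$, so $\hat a\to0$ in $C^{d+1}$. Write $\hat f=\phi*\hat H$ and $f^*=\phi*H^*$, so that $H^*\{0\}=1-\alpha_0$. Fix $0<\gamma<\min(1/8,2\kappa/5)$ and put $\rho=n^{-\gamma}$.

*Step 1: the fitted mass near zero.* Let

$$D(\theta):=e^{-\theta^2/4}\prod_j(1-\theta/\theta_j)^2,$$

where the product is over the nonzero atoms of $H^*$. Any polynomial times $e^{-\theta^2/4}$ is the convolution of $\phi$ with a bounded function, namely a polynomial times $e^{-y^2/2}$. Hence $\int\theta^jD\,d(\hat H-H^*)=O_p(\epsilon_n)$ for $j=0,1,2$. Under $H^*$ the three integrals equal $1-\alpha_0$, $0$ and $0$.

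Let $J$ be the indicator of $[-\rho,\rho]$. For large $n$,

$$\theta^2J\le C\theta^2D,\qquad|\theta D-\theta J|\le C\theta^2D/\rho,\qquad|D-J|\le C\rho+\theta^2D/\rho^2 .$$

It follows that $\hat H[-\rho,\rho]\to1-\alpha_0$ in probability. It also follows that the conditional law $\nu$ of $\theta/\rho$ under $\hat H$, given $|\theta|\le\rho$, satisfies the assumptions of Lemma A.4 with $e=O_p(\epsilon_n/\rho^2)$.

*Step 2: the modification.* Choose $k$ with $(2k+1)\gamma\ge3$, and $\eta$ with $(1-\eta)(1-\alpha_0)>1-\alpha'$. In $\hat H$, replace $\nu$ by $\nu'$, and let $f'$ be the resulting Gaussian mixture. Then $f'\in\mathfrak F_{\alpha'}$ with probability tending to one. Expanding in Hermite polynomials $He_j$ gives

$$\frac{f'-\hat f}\phi(y)=\sum_{j=1}^{2k}c_jHe_j(y)+O\big(n^{-3}(1+|y|)^{2k+1}e^{2\rho|y|}\big),\qquad|c_j|\le Ce^2 .$$

In particular, $\|f'-\hat f\|_1=O(e^2+n^{-3})=o_p(\epsilon_n)$.

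*Step 3: its cost.* Put $p'=f'(1+\hat as')$, so that $\|p'-p^*\|_1=O_p(\epsilon_n)$. The function

$$\xi:=(1+\hat a)\phi/p'=(1+\hat a)(1-s')/(1+\hat as')$$

lies in $\mathcal H$, and

$$\log(p'/\hat p)\ge1-\hat p/p'=\xi\,(f'-\hat f)/\phi .$$

Since $\int He_j\phi=0$, we have $P^*(He_j\xi)=\iint He_j\,\xi\,(p^*-p')\,dy\,dm$. The region $|y|\le\log n$ contributes $O_p(\epsilon_n\log^jn)$. Its complement is negligible, because $p^*$ and $\xi p'$ have Gaussian tails. Also, $\mathbb G_n(He_j\xi)=O_p(1)$ by (E2).

Finally, $\max_i|Y_i|\le\log n$ with probability tending to one, so the remainder in Step 2 contributes $o_p(1/n)$. The loss of log-likelihood is therefore at most

$$O_p(ne^2\epsilon_n\log^{2k}n)+o_p(1/n)=O_p(n^{-1/2+5\gamma}).$$

This is $o_p(\tau_n)$, because $\tau_n\ge cn^{-1/2+2\kappa}$. ∎

## B Proofs of the main results

### B.1 Proof of Lemma 2.1 and Theorem 2.2

Put $z=\pi(0)$ and $t=\beta^\top x$. Then $\pi=z+z(1-z)B$, where

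$$B:=\frac{e^t-1}{1+z(e^t-1)}=t+(\tfrac12-z)t^2+O(t^3).$$

The function $B$ is smooth, uniformly in $z\in[0,1]$. Its mean $\bar B$ under $m$ is $O(|\beta|^2)$. We have $\alpha=z\{1+(1-z)\bar B\}$ and $1-\alpha=(1-z)(1-z\bar B)$. Hence

$$\omega a=\frac{B-\bar B}{\{1+(1-z)\bar B\}(1-z\bar B)}=t+(\tfrac12-\alpha)(t^2-|\beta|^2)+O(|\beta|^3).$$

Project onto the affine functions and onto their orthogonal complement, and use $(\frac12-\alpha)\omega=1-\omega/2$. This gives (3). For fixed $\alpha$, the map $\beta\mapsto\omega b$ is continuous and equals $\beta+O(|\beta|^2)$. The converse statement follows from Brouwer's fixed point theorem.

The model in Theorem 2.2 is admissible because $f^*\in\mathfrak F_\alpha$. By (3), its chi-square divergence from $P^*$ is

$$E_0\Big[\frac{(a_{\alpha,b^*}-a^*)^2s^{*2}}{1+a^*s^*}\Big]=O(|\beta_n|^4).$$

The total variation distance for $n$ observations is thus $O(\sqrt n|\beta_n|^2)$. ∎

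### B.2 Proof of Lemma 3.1

(a) By Lemma A.1, $\check f\to f^*$ and $\check a\to a^*$ in $L_1$, in probability. Under (G), the mixing distributions then converge weakly, and that of $\check f$ has mass at least $1-\check\alpha$ at zero. Under (D), we have $\check f\ge1-\check\alpha$. In both cases $\check\alpha\ge\alpha_0-o_p(1)$.

By (E1), $\mathbb P_n|\check a-a^*|=o_p(1)$. By (E2), for each fixed $K$,

$$\mathbb P_n\big|\min(\check f/f_0,K)-\min(f^*/f_0,K)\big|=o_p(1).$$

So by (2), $(\check p-p^*)/f_0\to0$ in $\mathbb P_n$-measure. The same holds for $\check\pi-\check\alpha(1+a^*)$. Since $p^*/f_0\ge1-\pi^*$ is bounded away from zero, $\check l-l_{\check\alpha}\to0$ in $\mathbb P_n$-measure. Both functions are bounded, which gives the second claim. The third follows because $l_\alpha$ is affine in $\alpha$ and $P^*l_\alpha=1-\alpha$.

(b) Given the data, the null indicators are independent with means $l_{\alpha^*}(X_i,Y_i)$. For any rejection set $\mathcal R$, the number of false rejections is therefore

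$$\sum_{i\in\mathcal R}l_{\alpha^*}(X_i,Y_i)+O_p(\sqrt n). \tag{12}$$

Under (G), $l_\alpha\le C\phi/f_1^*$, and this bound tends to zero in at least one tail. By (a), the rule thus rejects at least $cn$ hypotheses with probability tending to one, for some $c>0$. Moreover, $l_{\alpha^*}\le l_{\check\alpha}+o_p(1)$ uniformly. Hence (12) is at most $q|\mathcal R|+o_p(n)$. ∎

### B.3 Proof of Theorem 3.2

The likelihood ratio of the true model against the model with zero slope has second moment $(1+I\|a^*\|_2^2)^n=O(1)$. By contiguity, we may assume that $\beta_n=0$. Then $X$ and $Y$ are independent, and (6) implies $L_n(\check\pi,\check f_1)\ge L_n^*-C$.

*Step 1: fits with $\alpha$ bounded away from one.* Fix $\delta>0$. On the event $\{\check\alpha\le1-\delta\}$, Lemmas A.1, 3.1 and A.2(i) allow us to apply Lemma A.3(i) with $b^*=0$. This gives $T_n(\check a,\check f)\le O_p(1)$, and so

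$$L_n(\check\pi,\check f_1)\le M_n(f^{\rm KW})+O_p(1).$$

By (6), it suffices to prove that

$$\sup_{\pi\in\Pi}L_n(\pi,f^{\rm KW})-M_n(f^{\rm KW})\to\infty\quad\text{in probability.} \tag{13}$$

*Step 2: an almost centered score.* Put $V:=\min(f_0/f^{\rm KW},3\omega^*)$. By Lemma A.1 with $\pi\equiv1$, we have $\|f^{\rm KW}-f^*\|_1=o_p(1)$. Since $V$ has bounded variation, (E2) gives $\mathbb P_n|V-f_0/f^*|=o_p(1)$.

Optimality of $f^{\rm KW}$ implies $\mathbb P_n(f/f^{\rm KW})\le1$ for every $f\in\mathfrak F$. In particular $\mathbb P_nV\le1$. For a lower bound, use the inequality $\min(1/z,3)\ge1-2\log\{(1+z)/2\}$, valid for $z>0$. It gives

$$(1-\alpha^*)\mathbb P_nV+\alpha^*\ge\mathbb P_n\min\Big(\frac{f^*}{f^{\rm KW}},3\Big)\ge1-2\,\mathbb P_n\log\frac{f^{\rm KW}+f^*}{2f^*}\ge1-\frac{2R_n}n .$$

The last step is (8), applied with $\pi\equiv1$ and $f_1=(f^{\rm KW}+f^*)/2$. Hence $\sqrt n\,\mathbb P_n(V-1)=o_p(1)$.

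*Step 3: many nearly orthogonal directions.* For $\zeta>0$, let $v_\zeta(x):=e^{\zeta x_1}/\|e^{\zeta x_1}\|_2$, where $x_1$ is the first coordinate. For $t>0$, take the $\pi\in\Pi$ with $(1-\pi)/\pi=tv_\zeta/\sqrt n$. For fixed $t$ and $\zeta$, Taylor's theorem gives

$$L_n(\pi,f^{\rm KW})-M_n(f^{\rm KW})\ge n\mathbb P_n\log\frac{1+tv_\zeta V/\sqrt n}{1+tv_\zeta/\sqrt n}=tS_\zeta-\frac{t^2I}2+o_p(1),$$

where $S_\zeta:=\sqrt n\,\mathbb P_n\{v_\zeta(V-1)\}$.

By Step 2, centering $v_\zeta$ changes $S_\zeta$ by $o_p(1)$. Conditionally on the $Y_i$, the central limit theorem shows that finitely many $S_\zeta$ are asymptotically jointly normal. Their limiting means are zero and their covariances are $I\,\mathrm{Cov}(v_\zeta,v_{\zeta'})$.

As $\zeta\to\infty$, the unit vectors $v_\zeta$ concentrate on sets of vanishing $m$-measure, so they tend weakly to zero in $L_2(m)$. For any $J$, we can thus choose $\zeta_1,\dots,\zeta_J$ so that the covariance matrix of the $v_{\zeta_j}$ is arbitrarily close to the identity.

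Now take $t=K/\sqrt I$. On the event $\{\max_jS_{\zeta_j}\ge K\sqrt I\}$, the left side of (13) is at least $K^2/2-o_p(1)$. The limiting probability of this event can be made arbitrarily close to $1-\Phi(K)^J$. Letting $J\to\infty$ and then $K\to\infty$ proves (13). The remaining claims follow from (5). ∎

### B.4 Proof of Theorem 3.3

Fix $w>1$, let $\beta_n\to0$, and work on the event $\{\hat\omega\le w\}$. There $\hat f\ge f_0/w$. By Lemmas A.1, 3.1 and A.2(i), Lemma A.3 applies to $(\hat a,\hat f)$.

The triple $(\hat\alpha,a_{\hat\alpha,b^*},\hat f)$ is admissible. Comparing it with the NPMLE through Lemma A.3(i) gives

$$\tfrac12nI|\hat b-b^*|^2\le o_p\big(n|\hat b|^2+n|b^*|^2\big)+O_p\big(\sqrt n|\hat b|+\sqrt n|b^*|\big)+1/n .$$

Hence $\hat b-b^*=o_p(|b^*|)$ if $\sqrt n|\beta_n|\to\infty$, and $\hat b=O_p(n^{-1/2})$ if $\beta_n=O(n^{-1/2})$.

(a) Fix $\eta>0$, and let $\omega'=w+\eta$ and $a'=a_{\alpha',\hat b}$. The triple $(\alpha',a',\hat f)$ is admissible, because $\mathfrak F_{\hat\alpha}\subseteq\mathfrak F_{\alpha'}$. Suppose that $Z_n\ge\tau_n(w-\omega^*)+\eta(1+\tau_n)$. By (10), this triple improves on the NPMLE by at least

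$$\{\eta^2/2-o_p(1)\}\,\tau_n(1+\tau_n).$$

This exceeds the tolerance $1/n$, since $\tau_n\gg n^{-1/2}$. Therefore

$$\mathbb P\big\{\hat\omega\le w,\ Z_n\ge\tau_n(w-\omega^*)+\eta(1+\tau_n)\big\}\to0. \tag{14}$$

We have not used the boundedness of $\tau_n$ in deriving (14). Letting $n\to\infty$ and then $\eta\to0$, and using (5), proves (a).

(b) Along subsequences, either $\sqrt n|\beta_n|$ is bounded or it tends to infinity. Let $\omega'=2w$ and $a'=a_{\alpha',\hat b}$. By Lemma A.3(ii) or (iii), replacing $\hat a$ by $a'$ changes the log-likelihood by $o_p(1)$.

Next, let $Y_{(n)}$ be the largest observation, and replace $\hat f$ by

$$f':=\hat f+\frac1{2w}\Big(\frac{1_{(0,Y_{(n)}]}}{Y_{(n)}}-1\Big).$$

This is a nonincreasing density bounded below by $1/(2w)$, so $f'\in\mathfrak F_{\alpha'}$. At each data point, the conditional density increases by $(1+a'(X_i))\,e$, where $e:=(1/Y_{(n)}-1)/(2w)=o_p(1)$.

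Since $a'\to0$ uniformly and $\mathbb P_n(1/\hat f)\to1$, the log-likelihood increases by $\{1+o_p(1)\}ne$. The density $f^*$ is bounded near $1$, so $ne$ is bounded away from zero in probability. This contradicts the definition of the NPMLE. Hence $\mathbb P(\hat\omega\le w)\to0$ for every $w$. ∎

### B.5 Proof of Theorems 3.4 and 3.5

Under the assumptions of Theorem 3.4, Lemma A.1 gives

$$\|\hat a-a^*\|_1=O_p(\log n/\sqrt n)=o_p(|\beta_n|).$$

Thus $\hat b-b^*=o_p(|b^*|)$, and the fitted slope is $o_p(1)$ by Lemma A.2(ii). No upper bound on $\hat\omega$ is needed for this.

Fix $w>\omega_0$ and $0<\eta<w-\omega_0$. Let $\omega'=w-\eta$ and $a'=a_{\alpha',\hat b}$, and take $f'$ from Lemma A.5. The triple $(\alpha',a',f')$ is admissible with probability tending to one.

Suppose that $\hat\omega>w$ and $Z_n\le\tau_n(w-\omega^*)-\eta(1+\tau_n)$. Apply Lemma A.5, and then (10) with $f=f'$. The new triple improves on the NPMLE by at least

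$$\tau_n(\hat\omega-\omega')\big\{\eta+\tfrac12\tau_n(\hat\omega-\omega')\big\}-o_p\big(\hat\omega\tau_n+\hat\omega^2\tau_n^2\big).$$

Since $\hat\omega-\omega'\ge(\eta/w)\hat\omega$, this exceeds $1/n$ with probability tending to one. Therefore

$$\mathbb P\big\{\hat\omega>w,\ Z_n\le\tau_n(w-\omega^*)-\eta(1+\tau_n)\big\}\to0. \tag{15}$$

If $\tau<\infty$, then (14) and (15) give $\mathbb P(\hat\omega>w)\to\Phi(\tau(\omega^*-w))$ for every $w>\omega_0$. Together with $\hat\alpha\ge\alpha_0-o_p(1)$, this proves (a) and (b). If $\tau=\infty$, apply (14) with $w<\omega^*$ and (15) with $w>\omega^*$, taking $\eta<|w-\omega^*|$. This proves (c). The limit of $\mathbb P(\mathcal E_n)$ follows from (5), because $1/q>\omega^*\ge\omega_0$.

For Theorem 3.5, Lemma A.1 gives $\|\hat a-a^*\|_1=o_p(|\beta_n|^2)$. Now apply Lemmas A.2(iii) and 3.1(b). ∎

### B.6 Proof of Proposition 4.1

By [18, Theorem 1], the squared sample distance covariance $\mathcal V_n^2$ is a weighted squared $L_2$ norm. It is the norm of the difference between the empirical joint characteristic function and the product of the two marginal ones. By (2) and (3), the population version of this difference at $(u,t)$ is

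$$\Big\{\mathbb E\big[b^{*\top}X\,e^{iu^\top X}\big]+O(|\beta_n|^2)\Big\}\int e^{ity}(f^*-f_0)\,dy .$$

Fix a compact set of frequencies on which the weight is bounded above and below, and on which this function has norm at least $c|\beta_n|$. The sampling error on that set is $O_p(n^{-1/2})$. Hence $n\mathcal V_n^2\to\infty$ in probability.

Under random permutation, the nonnegative statistic $n\mathcal V_n^2$ has mean

$$\frac n{n-1}\Big(\frac1{n^2}\sum_{j,k}|X_j-X_k|\Big)\Big(\frac1{n^2}\sum_{j,k}|Y_j-Y_k|\Big)=O_p(1).$$

By Markov's inequality, the critical value is $O_p(1)$. ∎

### B.7 Proof of Theorems 5.1 and 5.2

Compare (7) at the estimator and at the truth. This gives

$$L_n(\tilde\pi,\tilde f_1)-L_n^*\ge\lambda_n\,\mathbb P_n\log\frac{1-\pi^*}{1-\tilde\pi}-\frac1n\ge-C\lambda_n. \tag{16}$$

So Lemma 3.1 applies, and Lemma A.1 gives $\|\tilde a-a^*\|_1=O_p(\sqrt{\lambda_n/n})$.

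By (8), the left side of (16) is at most $R_n=o(\lambda_n)$. Convexity of $-\log(1-z)$ then yields

$$o_p(1)\ge\mathbb P_n\frac{\tilde\pi-\pi^*}{1-\pi^*}=\Big(\frac{\tilde\alpha}{\alpha^*}-1\Big)\mathbb P_n\frac{\pi^*}{1-\pi^*}+o_p(1).$$

Thus $\tilde\alpha\le\alpha^*+o_p(1)$, and Lemma 3.1(b) gives the bound on the FDP. The sequence $\beta_n$ was arbitrary, so Theorem 5.1 follows.

We turn to Theorem 5.2. If $\tau_n^2/\lambda_n\to\infty$, then $\|\tilde a-a^*\|_1=o_p(|\beta_n|^2)$, and Lemma A.2(iii) gives $\tilde\alpha\to\alpha^*$.

If $\tau_n\to0$, let $P^\circ$ be the model of Theorem 2.2 with $\alpha=\alpha_0$. It satisfies (G), so Theorem 5.1 gives $\tilde\alpha\le\alpha_0+o_p(1)$ under $P^\circ$. By Theorem 2.2 the same holds under the truth. Lemma 3.1(a) supplies the matching lower bound. In both cases, therefore, $\mathbb P_n|\tilde l-l_{\alpha^\circ}|=o_p(1)$.

(a) As in the proof of Lemma 3.1(b), $K_n(\alpha^\circ,q-\eta)\ge cn$ with probability tending to one. On the corresponding rejection set, the average of $\tilde l$ is at most $q-\eta+o_p(1)$. The penalized rule therefore rejects at least as many hypotheses.

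(b) In the first case let $P^\circ$ be the true model, and in the second let it be as above. Under $P^\circ$, the true lFDR equals $l_{\alpha^\circ}+o(1)$ uniformly.

Suppose that a procedure rejects more than $K_n(\alpha^\circ,q+\eta)+\eta n$ hypotheses. The average of $l_{\alpha^\circ}$ over its rejection set then exceeds $q+\eta$. By (12), applied under $P^\circ$, its FDP is at least $q+\eta-o_p(1)$. For a valid procedure, this event must have vanishing probability under $P^\circ$. The event depends only on the observed data, so by Theorem 2.2 it also has vanishing probability under the truth. ∎
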